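# The Price of Upgrade-Safe Human-AI Teaming

Claude

*Autonomous unpublished manuscript*

## Abstract

A human-AI team should outperform its members, and it should not get worse when a member gets better. We determine exactly how far these goals conflict when a member contributes through calibrated confidences. Call a teaming procedure *upgrade-safe* if refining that member's partition never increases the team's risk. The procedure may be refit to the exact joint distribution after every upgrade. For confidences that rule out no label, the least risk of a safe procedure is the Bayes risk under the *least favorable* dependence between the members, however favorable their actual dependence is. In binary classification, a safe procedure therefore never beats the better member. Any procedure that does beat it loses Ω(√Δ) on some upgrade that improves the member's Brier score by at most Δ, and this exponent is sharp. The cause is that finitely many calibration-preserving upgrades lead to every strictly more informative predictor, regardless of its dependence on anything else. We also characterize what a model must forecast about its human partner for optimal combination to be safe against model upgrades.

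## 1 Introduction

The purpose of pairing a human with a model is *complementarity*: the team should be more accurate than either member. Deployed teams also change over time. Vendors release better models, and clinicians learn to read new signs. A hospital that has validated its team would like to know that such improvements cannot hurt it.

There is evidence that they can. Bansal et al. [1] observed a more accurate model lowering team performance. Nalisnick, Zhang, Qian and Wang [12] recently found a related failure with idealized members, each calibrated on a partition of the feature space. They prove that the combination rule of Kerrigan et al. [9] is miscalibrated when the model is the Bayes predictor. In their experiments with shared features, the best-calibrated model does not give the best team. These findings concern particular users and a particular rule. One could hope that a better rule, retrained on enough joint data, would be complementary and would never be hurt by an improvement.

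We show that no such rule exists for binary classification with uncertain members, and we find the exact limit for every number of classes and every bounded loss. Our contributions are as follows.

- We prove that a chain of calibration-preserving upgrades can end at *any* strictly more informative predictor (Theorem 3.1). A chain of $T$ upgrades can erase nearly all the benefit of favorable dependence while improving the member by only $\Theta(T^{-1/2})$ (Theorem 3.2).
- We determine the least risk of an upgrade-safe procedure (Theorem 3.3) and the sharp order of the harm suffered by any procedure that does better (Theorem 3.4). For binary labels, safety rules out complementarity (Theorem 3.5), even in large teams of conditionally independent members (Theorem 3.6).
- We prove that optimal combination with a sampled human label is safe against model upgrades exactly when the model forecasts $K(K-1)$ contrasts of the human's local confusion matrix (Theorem 4.1). Such modeling cannot protect a complementary binary team against the human's own learning (Corollary 4.2).

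## 2 Background & Related Work

**Notation & Setting.** The label is $y\in\{1,\dots,K\}$. The member being upgraded is the *forecaster*, and the other is its *partner*. Either one may be the human. A *context* $\omega$ records $y$ and the partner's information $u$. It ranges over a finite set $\Omega$ and has a fixed law $P>0$. The partner contributes a finite-valued signal $s$, generated from $u$ with independent noise. The main cases are $s=u$ and, as in [12], a label $s=h$ sampled from $p_u=\mathbb P(y=\cdot\mid u)$.

The forecaster predicts a *target* $\psi=\psi(\omega)\in\mathbb R^d$ with mean $\pi$. A *forecast* is a finite-valued random vector $f$ with $\mathbb E[\psi\mid f]=f$. Equivalently, $f=\mathbb E[\psi\mid\Phi]$ for a finite partition $\Phi$. When $\psi$ is the one-hot label $e_y$, we call $f$ a *confidence vector*. This is the pointwise calibrated predictor of [12], and it is the only case needed before Section 4. We allow the probability space to be enlarged by independent coins.

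### 2.1 Calibration-Preserving Upgrades

**Definition 2.1. Upgrade.** A forecast $f'$ is an *upgrade* of $f$ if $\mathbb E[\psi\mid f,f']=f'$. Its *gain* is the improvement in Brier score,
$$\mathbb E\|\psi-f\|^2-\mathbb E\|\psi-f'\|^2=\mathbb E\|f'-f\|^2=\mathbb E\|f'\|^2-\mathbb E\|f\|^2 .$$

Refining the forecaster's partition always produces an upgrade. Conversely, every upgrade arises this way, from the partitions generated by $f$ and by $(f,f')$. For confidence vectors, the definition says that $f'$ has generalized calibration with respect to $f$ [12, Definition 2.2]. An upgrade is at least as good under every proper loss, on every level set of the old predictor. Refitting within level sets is also the basic step of multicalibration boosting [7].

### 2.2 Teaming Procedures

Fix a compact action set and a loss $\ell(a,y)\in[0,1]$ that is continuous in $a$. A *rule* maps $(f,s)$ to a possibly random action. A *procedure* assigns a rule to each joint law of $(f,\omega)$, and $R(f)$ denotes the resulting risk. We impose no continuity or computational restriction on procedures.

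This covers the three workflows discussed in [12]. In *combination*, the rule merges $f$ with $h$. In *assistance*, the rule is the human's own response to $f$ and $u$, which she may relearn after each release. In *delegation*, the rule uses $f$ to decide who predicts. Section 4 treats rejectors that see more.

**Definition 2.2. Harm and safety.** The *harm* of a procedure is
$$\Gamma(\Delta)=\sup\{R(f')-R(f):\ f'\text{ is an upgrade of } f \text{ with gain at most }\Delta\}\ \ge 0 .$$
The procedure is *upgrade-safe* if $\Gamma\equiv0$.

Let $R^*(f)$ be the least risk of any rule. A *twin* of $f$ is a forecast with the same distribution as $f$. Twin confidence vectors have the same joint law with $y$, so no standalone evaluation distinguishes them. They may differ in their dependence on the partner. Define
$$W(f)=\max\{R^*(\tilde f):\ \tilde f\text{ is a twin of } f\}.$$
The gap $W(f)-R^*(f)$ is what the team gains from favorable dependence between its members.

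### 2.3 Prior Work on Limits of Teaming

Peng, Garg and Kleinberg [13] study fixed deterministic rules for calibrated binary forecasts. They show that a rule which is never worse than the worst member must essentially always defer to one member. They identify independence and learning the joint distribution as the ways around their theorem. Our requirement is different, and our impossibility result holds even when both are available.

The quantity $W$ comes from robust aggregation. De Oliveira, Ishii and Lin [6] characterize it for a decision maker who does not know the dependence between sources. In particular, they prove that it equals the best source's risk when there are two states and two actions. Related worst-case benchmarks appear in [4, 8]. We show that safety forces this pessimistic value on a designer who knows the dependence *exactly*.

Brooks, Frankel and Kamenica [3] study comparisons of signals, including sufficiency, which is our upgrade relation for confidence vectors. They prove that one signal is more valuable than another for all preferences and all side information exactly when each of its realizations reveals the state or refines the other signal. It is thus known that some upgrade harms some Bayes-optimal team. Our results apply to every team and every procedure, including procedures that give up accuracy in order to be safe. Modular updating is also the subject of a very recent preprint [14], which we have not been able to compare in detail.

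### 2.4 Assumption on the Forecaster

Call $f$ *non-degenerate* if every value of $\psi$ has positive probability given every value of $f$. For confidence vectors, this means that no label receives confidence zero. A similar condition appears in [12, Proposition 3.5]. We impose it only on the forecast being evaluated, and Theorem 3.5 removes it for binary labels.

## 3 Combination and Assistance Under Upgrades

### 3.1 What Upgrades Preserve

Let $f$ take the distinct values $v_1,\dots,v_m$ with probabilities $w_1,\dots,w_m>0$. A forecast $f'$ *dominates* $f$ if there is a kernel $\kappa$ such that an index $J\sim\kappa(\cdot\mid f')$ satisfies
$$\mathbb P(J=j)=w_j,\qquad \mathbb E[f'\mid J=j]=v_j\qquad(1\le j\le m).$$
For confidence vectors this is Blackwell's order [2]. We say that $f'$ *strictly dominates* $f$ if $\kappa$ can be chosen with all entries positive. Domination depends only on the two marginal distributions, whereas an upgrade constrains the joint distribution. Our first result shows that this extra constraint disappears under iteration.

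**Theorem 3.1. Upgrades reach every strictly better forecast.** *Let $f,f'$ be forecasts on a common probability space, with any joint law. If $f$ is non-degenerate and $f'$ strictly dominates $f$, then there is a finite chain $f=f_0,f_1,\dots,f_T=f'$ in which each forecast is an upgrade of the previous one. Conversely, the last forecast of any chain of upgrades dominates the first.*

See Appendices A and B for the proof. The equality $f_T=f'$ is between random variables, so the chain also reproduces the dependence of $f'$ on the partner.

The construction resembles a counter-current heat exchanger. We place a ladder of $N$ forecast values between $\pi$ and each $v_j$. One stream of instances moves down the ladder and carries the old dependence on the partner. A second stream moves up and carries the new dependence. Instances on the same rung belong to the same level set, so an upgrade may divide them afresh and send each stream one rung onward. A step gains only $O(N^{-2})$, and crossing the ladder takes $N$ steps. As with quasi-static processes in thermodynamics, the total cost vanishes as the steps become small. The next theorem gives the optimal rate.

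**Theorem 3.2. Negligible progress erases favorable dependence.** *Let $f$ be non-degenerate and let $R^*(f)<b<W(f)$. Let $G(T)$ be the infimum of the total gain over chains of $T$ upgrades that start at $f$ and satisfy $R^*(f_T)\ge b$. Then $G(T)=\Theta(T^{-1/2})$ as $T\to\infty$, with constants depending on the team and on $b$.*

See Appendix C for the proof. Each chain lives on a single data distribution: take the forecaster's features to be $(f_0,\dots,f_T)$, together with $u$ if features are shared. If given features $x$ are atomless and determine $(\omega,f)$, then every split in the construction can be made using $x$. In that case the $f_t$ are deterministic predictors on the original task.

### 3.2 The Best Upgrade-Safe Procedure

**Theorem 3.3. The least safe risk is $W$.**

1. *Every upgrade-safe procedure has $R(f)\ge W(f)$ for every non-degenerate $f$.*
2. *Some upgrade-safe procedure has $R(f)=W(f)$ for every $f$.*
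3. *Some procedure that uses only $P$ and the distribution of $f$ has $R(f)\le W(f)$ for every $f$.*

*Proof.* (1) Suppose that $R(f)<b<W(f)$. Theorem 3.2 gives a chain with $R(f_T)\ge R^*(f_T)\ge b>R(f)$. Some upgrade in this chain increases the risk.

(2) We first show that an upgrade cannot increase $W$. Let $f'$ be an upgrade of $f$, so that $\mathbb E[f'\mid f]=f$. Given a twin $\tilde f'$ of $f'$, generate $\tilde f$ from $\tilde f'$ using independent noise and the conditional law of $f$ given $f'$. Then $\mathbb E[\psi\mid\tilde f]=\mathbb E[\tilde f'\mid\tilde f]=\tilde f$, so $\tilde f$ is a twin of $f$. Any rule for $\tilde f$ can be simulated from $\tilde f'$. Hence $R^*(\tilde f')\le R^*(\tilde f)\le W(f)$, which gives $W(f')\le W(f)$.

Now $W(f)$ lies between $R^*(f)$ and the risk of the best rule that ignores $f$. Randomizing between these two rules gives risk exactly $W(f)$.

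(3) Risk is bilinear in the twin's joint law with $\omega$ and the rule's table of expected losses. Both range over compact convex sets in finite dimensions. The minimax theorem gives a single rule with risk at most $W(f)$ on every twin. The set of twins depends only on $P$ and the distribution of $f$. ∎

Part (3) needs only separate evaluations of the two members. Thus a safe procedure with unlimited paired data does no better than a procedure with none. The chain in part (1) does not depend on the procedure. Knowing the entire sequence of upgrades in advance is therefore no protection, as long as decisions use only the current forecast and $s$.

One might settle for harm proportional to the size of the upgrade. This relaxation does not lower the achievable risk.

**Theorem 3.4. Square-root law for harm.**

1. *If $R(f)<W(f)$ for even one non-degenerate $f$, then there is $c_0>0$ such that $\Gamma(\Delta)\ge c_0\sqrt\Delta$ for all sufficiently small $\Delta$.*
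2. *For every $f$, some procedure has $R(f)=R^*(f)$ and $\Gamma(\Delta)=O(\sqrt\Delta)$.*

See Appendix D for the proof. Once a procedure beats $W$, the ratio of the team's loss to the member's gain is unbounded.

### 3.3 Consequences for Complementarity

We now take $\psi=e_y$. For binary labels, a finite-valued variable $X$, and an event $C$, write
$$\operatorname{err}(X;C)=\sum_x\min_k\mathbb P(X=x,\,y=k,\,C).$$
We omit $C$ when it is the whole space. Then $\operatorname{err}(X)$ is the least error achievable from $X$ alone. In particular, $\operatorname{err}(u)$ credits the partner with its best guess, even if it actually samples its labels.

**Theorem 3.5. Safety excludes complementarity for binary labels.** *Let $K=2$ with 0-1 loss. Then $W(f)\ge\min\{\operatorname{err}(f),\operatorname{err}(u)\}$, so no upgrade-safe procedure beats the better member when $f$ is non-degenerate. For general $f$, let $C_f$ be the event that $f$ gives both labels positive confidence. Every upgrade-safe procedure satisfies*
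$$R(f)\ \ge\ \min\{\operatorname{err}(f),\ \operatorname{err}(u;C_f)\}.$$
*When $s=u$, one upgrade-safe procedure attains this bound for every $f$.*

See Appendix E for the proof. The only safe benefit of collaboration comes from following the forecaster when it is certain. The same exception appears in [13].

With more labels, safe complementarity is possible through division of labor. Suppose $y$ is a pair of independent fair bits, and each member observes a different bit with error probability $\epsilon$. Each member alone errs at least half the time, while $W\le2\epsilon$ when $s=u$.

**Larger Teams.** Suppose $n$ members report confidence vectors $f^1,\dots,f^n$. A procedure now maps the joint law of $(f^1,\dots,f^n,y)$ to a rule acting on the reports. Let $W_n$ be the largest Bayes risk among joint laws that preserve the law of each pair $(f^i,y)$.

**Theorem 3.6. Teams of any size.** *A procedure that is safe against upgrades of each member has risk at least $W_n$ whenever all members are non-degenerate. Some such procedure always has risk $W_n$. For binary labels and 0-1 loss, $W_n=\min_i\operatorname{err}(f^i)$.*

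See Appendix F for the proof. For example, let $n$ members observe a fair bit through independent noise with error probability $1/3$. Their majority vote has exponentially small error. Every upgrade-safe procedure has error at least $1/3$ on this team, even though it knows that the errors are independent.

## 4 Delegation Under Upgrades

Learning to defer [10, 11] uses a second prediction, the probability that the human is correct. Let $\omega=(y,u)$ and $s=h\sim p_u$, with 0-1 loss. The target $\psi=(e_y,p_u(y))$ makes the model report both its confidence vector $q$ and a rejector score $\rho=\mathbb P(h=y\mid\Phi)$. Deferring when $\rho>\max_kq_k$ has risk
$$\mathbb E\min\{1-\max_kq_k,\ 1-\rho\}.$$
The integrand is concave in $(q,\rho)$. By Jensen's inequality, delegation is safe when the classifier and rejector are upgraded together, and it can be complementary. It escapes Theorem 3.5 because the model forecasts something about the human, an idea also central to human-aligned calibration [5].

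Nalisnick et al. [12] ask how completely a system must characterize its members. We can answer this exactly for a team that is required to be both safe and optimal. Define $\chi_{k,l}(y,u)=\mathbb I[y=k]\,p_u(l)$, so that $\mathbb E[\chi_{k,l}\mid\Phi]=\mathbb P(y=k,h=l\mid\Phi)$.

**Theorem 4.1. What the model must forecast about the human.** *Assume that each $p_u$ has full support, that the human's confusion matrix is invertible, and that $\psi$ is not constant. Let $\mathcal V\subseteq\mathbb R^\Omega$ be spanned by the constant function and the coordinates of $\psi$. The procedure that always uses the Bayes-optimal rule is upgrade-safe if and only if*
$$\chi_{k,l}-\chi_{k',l}\in\mathcal V\qquad\text{for all }k,k',l .$$
*The least dimension of such a target is $d=K(K-1)$.*

See Appendix G for the proof. For $K=2$, the sum and difference of $\chi_{1,1}-\chi_{2,1}$ and $\chi_{2,2}-\chi_{1,2}$ are $2p_u(y)-1$ and $\mathbb I[y=1]-\mathbb I[y=2]$. The classifier and rejector score therefore supply exactly what is needed. For $K\ge3$ they give $\dim\mathcal V\le K+1$, which is too small.

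**Upgrades to the Human.** Suppose now that the human has hidden features and improves by refining her partition. Take her calibrated belief $p$ as the forecast. Take $u=s=x$, where $x$ is the finite-valued collection of all features visible to the system. A rule may then use the Bayes classifier on $x$, an ideal rejector, and any number of labels sampled from $p$. Theorems 3.4 and 3.5 give the following.

**Corollary 4.2. No rejector protects against human learning.** *Let $K=2$. Suppose a procedure has error below $\min\{\operatorname{err}(x),\operatorname{err}(p)\}$ for some non-degenerate human belief $p$. Then its harm under upgrades of the human is $\Omega(\sqrt\Delta)$ as $\Delta\to0$.*

## 5 Discussion, Limitations, Future Work

Checking that each release preserves its predecessor's calibration guarantees standalone progress. Over many releases, it gives no protection to the dependence between the members. Any advantage that rests on this dependence must be revalidated with paired data. For model upgrades, the designer can instead keep the old model in service or forecast the quantities in Theorem 4.1. There is usually no way to keep an earlier version of the human in service.

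**Limitations.** Our results concern worst-case upgrades and do not say how often ordinary training produces them. The harmful upgrade may occur anywhere along the chain, and the constants depend on the team. We assume exact calibration and finite contexts. For $K\ge3$, we have not determined the least safe risk at degenerate forecasts.

**Future Work.** Our chains use many closely spaced confidence values, so restricting forecasts to a coarse grid may permit some safe complementarity. It would also be useful to measure how quickly the dependence between humans and models drifts across real releases.

## References

[1] G. Bansal, B. Nushi, E. Kamar, D. S. Weld, W. S. Lasecki, and E. Horvitz. Updates in human-AI teams: Understanding and addressing the performance/compatibility tradeoff. *AAAI*, 2019.

[2] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.

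[3] B. Brooks, A. Frankel, and E. Kamenica. Comparisons of signals. *American Economic Review*, 114(9):2981–3006, 2024.

[4] Y. Byun and B. Wilder. Robust human-AI complementarity under uncertainty. arXiv:2607.06656, 2026.

[5] N. Corvelo Benz and M. Gomez Rodriguez. Human-aligned calibration for AI-assisted decision making. *NeurIPS*, 2023.

[6] H. de Oliveira, Y. Ishii, and X. Lin. Robust aggregation of correlated information. arXiv:2106.00088, version of September 2026.

[7] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell. Multicalibration as boosting for regression. *ICML*, 2023.

[8] X. Guo, Y. Li, and Y. Mu. Robust aggregation of calibrated forecasts. arXiv:2606.31020, 2026.

[9] G. Kerrigan, P. Smyth, and M. Steyvers. Combining human predictions with model probabilities via confusion matrices and calibration. *NeurIPS*, 2021.

[10] D. Madras, T. Pitassi, and R. Zemel. Predict responsibly: Improving fairness and accuracy by learning to defer. *NeurIPS*, 2018.

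[11] H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.

[12] E. Nalisnick, C. Zhang, S. Qian, and Y. Wang. Human-AI teaming through the lens of calibration. arXiv:2606.10906, 2026.

[13] K. Peng, N. Garg, and J. Kleinberg. A no free lunch theorem for human-AI collaboration. arXiv:2411.15230, 2024.

[14] The do-no-harm contract: Towards modular updating in machine learning pipelines. arXiv:2612.42330.

## A The Exchange Construction

This appendix uses only a finite set $\Omega$, a law $P>0$, and a target $\psi$. Let $r$ be the diameter of $\psi(\Omega)$. For $\nu\in\mathbb R^\Omega$, write $\bar\nu=\sum_\omega\nu(\omega)\psi(\omega)$. Inequalities between vectors are entrywise.

**Cells and rounds.** We describe a partition by its *cells* $(\mu,\nu)$, where $\mu$ is the probability of the cell and $\nu$ is the conditional law of $\omega$ on it. The forecast on this cell is $\bar\nu$. A *round* has three stages:

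1. Divide cells into portions using independent coins.
2. Pool groups of portions that have the same forecast.
3. Split the resulting cells.

Any decomposition $\mu\nu=\sum_i\mu_i\nu_i$ into cells can be realized in the third stage: send context $\omega$ to piece $i$ with probability $\mu_i\nu_i(\omega)/(\mu\nu(\omega))$. The first two stages leave the forecast unchanged as a random variable, and the third refines the partition. Hence **every round is an upgrade**. We freely identify cells with the same $\nu$.

**Profiles.** Fix positive weights $w_1,\dots,w_m$ with sum one. A *profile* is a list $A=(A_j)_{j\le m}$ of vectors in $\mathbb R^\Omega$, each summing to one, such that $\sum_jw_jA_j=P$. We also write $P$ for the constant profile. Profiles $A,B$ are *twins* if $\bar A_j=\bar B_j$ for every $j$. Define the dilation
$$D_\gamma A=P+\gamma(A-P),\qquad\text{so that}\qquad D_\gamma D_{\gamma'}=D_{\gamma\gamma'} .$$
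For $A\ge0$, the *packet* $\mu[A]$ consists of the cells $(\mu w_j,A_j)$. Its total measure is $\mu P$. For nonnegative profiles, the following moves each take one round, and moves on disjoint packets can share a round.

- **Exchange.** If $A,B$ are twins and $A+B=A'+B'$, replace $\mu[A]+\mu[B]$ by $\mu[A']+\mu[B']$. For each $j$, pool the two $j$th cells and split them again.
- **Reset.** If $\bar A_j=\pi$ for every $j$, replace $\mu[A]$ by any $\mu[B]$. Pool all the cells and split them again.
- **Split.** If $A=(1-\lambda)A'+\lambda P$ with $\lambda\in[0,1]$, replace $\mu[A]$ by $(1-\lambda)\mu[A']$ and any packets of total mass $\lambda\mu$. Cell $j$ releases the measure $\lambda\mu w_jP$, which supplies a fraction $w_j$ of those packets.

**Lemma A.1. Counter-current exchange.** *Let $A,B$ be twin profiles and let $M,N\ge1$ be integers. Put $\sigma=1+1/M$ and $\theta=\sigma(1+1/N)$. Suppose that*
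$$D_\sigma A\ge0,\qquad D_\theta B\ge0,\qquad P-\sigma(B-A)\ge0 .$$
*Then $[A]$ can be turned into $[D_\theta B]$ in $2+(2M+1)N$ rounds. Every round except the first and last has gain at most $4r^2/N^2$.*

*Proof.* Define the outgoing and incoming profiles
$$O^i=D_{\sigma i/N}B\quad(0\le i\le N+1),\qquad I^i=O^i-\sigma(B-A)\quad(0\le i\le N).$$
The $O^i$ lie on the segment from $P$ to $O^{N+1}=D_\theta B$. The $I^i$ lie on the segment from $I^0=P-\sigma(B-A)$ to $I^N=D_\sigma A$. All of them are therefore nonnegative. Moreover,
$$\bar I^i_j=\bar O^i_j=\pi+\frac{\sigma i}{N}(\bar A_j-\pi),\qquad I^i+O^i=I^{i-1}+O^{i+1}\quad(1\le i\le N),$$
and the first identity also holds for $i=0$.

Set $\mu=1/(2N(M+1))$. We have $A=\sigma^{-1}I^N+(1-\sigma^{-1})P$, with $\sigma^{-1}=2NM\mu$ and $1-\sigma^{-1}=2N\mu$. One Split therefore turns $[A]$ into
$$2NM\mu\,[I^N]+\sum_{i=0}^{N-1}\mu[I^i]+\sum_{i=1}^{N}\mu[O^i].$$

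A *sweep of height $z$*, for $0\le z\le N$, is the round consisting of the Reset $\mu[I^0]\to\mu[O^1]$ and the Exchanges
$$\mu[I^i]+\mu[O^i]\ \longrightarrow\ \mu[I^{i-1}]+\mu[O^{i+1}]\qquad(1\le i\le z).$$
It consumes one packet each of $I^0,\dots,I^z,O^1,\dots,O^z$. It returns one packet each of $I^0,\dots,I^{z-1},O^1,\dots,O^{z+1}$. Its net effect is to replace $\mu[I^z]$ by $\mu[O^{z+1}]$. No forecast moves by more than $\sigma r/N\le2r/N$, which gives the bound on the gain.

Perform $2NM$ sweeps of height $N$, followed by one sweep of each height $N-1,\dots,0$. Only outgoing packets remain. Since
$$O^i=\frac{i}{N+1}O^{N+1}+\Big(1-\frac{i}{N+1}\Big)P,$$
a final round of Splits turns them into $[O^{N+1}]=[D_\theta B]$. ∎

The lemma needs $A$ and $B$ to be close. We remove this requirement by applying it a bounded number of times. Write $\nu\langle v\rangle=\sum_{\omega:\psi(\omega)=v}\nu(\omega)$.

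**Proposition A.2. Reaching any positive twin.** *Let $A\ge0$ be a profile with $A_j\langle v\rangle>0$ for all $j$ and all $v\in\psi(\Omega)$. Let $B>0$ be a twin of $A$. There is a constant $c\ge1$ such that, for all sufficiently small $\delta>0$ and all integers $N\ge c/\delta$:*

- *$[A]$ can be turned into $[D_\gamma B]$, for some $\gamma\in[1,1+\delta]$, in at most $cN/\delta$ rounds;*
- *all but at most $c$ of these rounds have gain at most $c/N^2$;*
- *the total gain is at most $3r^2\delta$.*

*Proof.* **Step 1: make the initial profile positive.** Let $\eta=\delta/4$ and define
$$Q_j(\omega)=A_j(\omega)\frac{P\langle\psi(\omega)\rangle}{A_j\langle\psi(\omega)\rangle},\qquad Q=\sum_jw_jQ_j,\qquad A_j^+=\frac{A_j-\eta Q_j}{1-\eta}.$$
Under each $Q_j$, the target has the same law as under $P$, so $\bar Q_j=\pi$. We have $Q>0$ because $P>0$. For small $\delta$, we also have $A_j^+\ge A_j/2$.

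Split cell $j$ into $((1-\eta)w_j,A_j^+)$ and $(\eta w_j,Q_j)$. Next, pool the latter cells into $(\eta,Q)$ and split this cell into the cells $(\eta w_j,Z_j)$, where
$$Z_j(\omega)=Q(\omega)\frac{A^+_j\langle\psi(\omega)\rangle}{P\langle\psi(\omega)\rangle}.$$
This split is valid because $\sum_jw_jA_j^+\langle v\rangle=P\langle v\rangle=Q\langle v\rangle$.

The target has the same law under $Z_j$ and $A_j^+$, so these two cells can be pooled. After three rounds we obtain the profile $A'_j=(1-\eta)A_j^++\eta Z_j$. It is a twin of $B'=D_{1/(1-\eta)}B$. For small $\delta$, the entries of $Z_j$ and $B'$ are bounded below by a positive constant. Hence all entries of $A'$ and $B'$ are at least $\tau=c_1\delta$, for a constant $0<c_1\le1/4$.

**Step 2: move from $A'$ to $B'$.** Let
$$L=\lceil 2/\min_\omega P(\omega)\rceil,\qquad M=\lceil4L/\tau\rceil,\qquad A^l=A'+\frac lL(B'-A')\quad(0\le l\le L).$$
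Take $c$ large enough that $N\ge M$, and define $\sigma,\theta$ as in Lemma A.1. Then $\theta^L\le e^{2L/M}\le e^{\tau/2}\le1+\tau\le2$. For $1\le\beta\le1+\tau$, we have
$$D_\beta A^l=\beta A^l-(\beta-1)P\ge0 .$$

For $0\le l<L$, the twins $D_{\theta^l}A^l$ and $D_{\theta^l}A^{l+1}$ thus satisfy the first two hypotheses of Lemma A.1. They satisfy the third because every entry of $\sigma\theta^l(B'-A')/L$ is at most $2/L\le\min P$. The lemma turns $[D_{\theta^l}A^l]$ into $[D_{\theta^{l+1}}A^{l+1}]$.

After $L$ applications we reach $[D_\gamma B]$, where
$$\gamma=\frac{\theta^L}{1-\eta}\le\frac{1+\delta/4}{1-\delta/4}\le1+\delta .$$
The number of rounds is $3+L(2+(2M+1)N)=O(N/\delta)$. All but $3+2L$ of them have gain at most $4r^2/N^2$. The gains telescope to $(\gamma^2-1)\sum_jw_j\|\bar A_j-\pi\|^2\le3r^2\delta$. ∎

## B Proof of Theorem 3.1

Apply Appendix A with the context $\omega=(\psi,f')$, restricted to its support. Let $A_j$ be the law of $\omega$ given $f=v_j$, and set
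$$B_j(\omega)=P(\omega)\,\kappa(j\mid f'(\omega))/w_j .$$
This is the law of $\omega$ given $J=j$. Thus $B>0$ and $\bar B_j=\mathbb E[f'\mid J=j]=v_j=\bar A_j$.

Start from the partition into level sets of $f$. Proposition A.2 gives a chain of upgrades ending at a partition $[D_\gamma B]$. Its cell index $J^\dagger$ satisfies
$$\mathbb P(J^\dagger=j\mid\omega)=(1-\gamma)w_j+\gamma\,\kappa(j\mid f').$$
The right side depends on $\omega$ only through $f'$. Hence $\mathbb E[\psi\mid J^\dagger,f']=f'$. The last forecast is a function of $J^\dagger$, so $f'$ is an upgrade of it. Appending $f'$ completes the chain.

Conversely, any chain of upgrades satisfies $\mathbb E[f_{t+1}\mid f_t]=f_t$. Let $(X_t)$ be the Markov chain in which each pair $(X_t,X_{t+1})$ has the law of $(f_t,f_{t+1})$. It is a martingale, so $\mathbb E[X_T\mid X_0]=X_0$. The conditional law of $X_0$ given $X_T$ is the required kernel. ∎

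## C Proof of Theorem 3.2

A *policy* $\alpha$ maps signals to actions. Let $\ell_\alpha(\omega)=\mathbb E[\ell(\alpha(s),y)\mid\omega]$, and define
$$F(B)=\sum_jw_j\min_\alpha\langle B_j,\ell_\alpha\rangle .$$
This is a continuous function of $B$. For $B\ge0$, it is the Bayes risk given $s$ and the cell index of $[B]$. The forecast of $[B]$ therefore has $R^*\ge F(B)$.

Let $A_j$ be the law of $\omega$ given $f=v_j$. Then $R^*(f)=F(A)$, and $W(f)$ is the maximum of $F$ over the compact convex set of nonnegative twins of $A$. By non-degeneracy, this set contains the positive profile
$$A_j^\circ(\omega)=P(\omega)\frac{A_j\langle\psi(\omega)\rangle}{P\langle\psi(\omega)\rangle}.$$
Mixing a maximizer with a small amount of $A^\circ$ shows that
$$W(f)=\sup\{F(B):\ B>0\text{ is a twin of }A\}.\tag{1}$$

**Upper bound.** By (1), there is a positive twin $B$ with $F(B)>b$. For small $\delta$, continuity gives $F(D_\gamma B)>b$ for all $\gamma\in[1,1+\delta]$. Proposition A.2 with $N=\lceil c/\delta\rceil$ reaches $R^*>b$ in at most $2c^2/\delta^2$ upgrades, with total gain at most $3r^2\delta$. Take $\delta=c\sqrt{2/T}$ and pad the chain with trivial upgrades.

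**Lower bound.** Choose $\lambda>0$ such that the $v_j$ are more than $6\lambda$ apart. For $v\in\mathbb R^d$, put
$$\varphi_j(v)=\min\{1,\max\{0,\ 3-\|v-v_j\|/\lambda\}\}.$$
At most one of these numbers is nonzero. Define a rule $g$ as follows. At forecast $v$, it uses an optimal policy for $A_j$ with probability $\varphi_j(v)$, and otherwise takes a fixed action. Its expected loss $\Lambda(v,\omega)$ lies in $[0,1]$. As a function of $v$, it is $(2/\lambda)$-Lipschitz and is constant on the ball of radius $2\lambda$ around each $v_j$. Also, $\mathbb E\Lambda(f,\omega)=R^*(f)$.

Consider a chain with gains $\Delta_0,\dots,\Delta_{T-1}$ summing to $G$. The martingale of Appendix B satisfies $\mathbb E\|X_t-X_0\|^2\le G$. Since $X_t$ has the law of $f_t$, the event
$$E_t=\{\min_j\|f_t-v_j\|>\lambda\}$$
has probability at most $G/\lambda^2$.

Outside $E_t$, the loss changes only if $\|f_{t+1}-f_t\|>\lambda$, which has probability at most $\Delta_t/\lambda^2$. On $E_t$, use the Lipschitz bound and Cauchy–Schwarz. Together these give
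$$\mathbb E|\Lambda(f_{t+1},\omega)-\Lambda(f_t,\omega)|\le\frac{\Delta_t+2\sqrt{G\Delta_t}}{\lambda^2}.$$
Summing, and using $\sum_t\sqrt{\Delta_t}\le\sqrt{TG}$, yields
$$R^*(f_T)\le\mathbb E\Lambda(f_T,\omega)\le R^*(f)+3G\sqrt T/\lambda^2 .$$
Hence $G(T)\ge\lambda^2(b-R^*(f))/(3\sqrt T)$. ∎

## D Proof of Theorem 3.4

(1) The function $\Gamma$ is nondecreasing. The claim is immediate unless $\Gamma(\Delta)\to0$ as $\Delta\to0$, so assume this limit. Put $\epsilon=W(f)-R(f)>0$. By (1), there is a positive twin $B$ with $F(B)>W(f)-\epsilon/2$. Let $c$ be its constant in Proposition A.2.

Fix $\delta$ small enough that the proposition applies, that $c\,\Gamma(3r^2\delta)\le\epsilon/4$, and that $F(D_\gamma B)\ge W(f)-\epsilon/2$ for all $\gamma\in[1,1+\delta]$. For every $N\ge c/\delta$, the risk rises by at least $\epsilon/2$ along the resulting chain, because $R\ge R^*$. Each exceptional round has gain at most the total gain. Therefore
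$$\frac\epsilon2\le c\,\Gamma(3r^2\delta)+\frac{cN}{\delta}\Gamma\Big(\frac c{N^2}\Big),\qquad\text{so}\qquad\Gamma\Big(\frac c{N^2}\Big)\ge\frac{\epsilon\delta}{4cN}.$$
For small $\Delta$, take $N=\lceil\sqrt{c/\Delta}\rceil\le2\sqrt{c/\Delta}$. This gives $\Gamma(\Delta)\ge\epsilon\delta\sqrt\Delta/(8c^{3/2})$.

(2) Always use the rule $g$ from Appendix C, whose construction does not require non-degeneracy. It has risk $R^*(f)$ at $f$. By the Lipschitz bound and Cauchy–Schwarz, any upgrade with gain $\Delta$ changes its risk by at most $2\sqrt\Delta/\lambda$. ∎

## E Proof of Theorem 3.5

The following lemma is a case of [6, Theorem 1]. We include a direct proof.

**Lemma E.1.** *Let $y$ be binary and let $X_1,\dots,X_n$ be finite-valued. Some joint law preserves the law of every pair $(X_i,y)$ and has $\operatorname{err}(X_1,\dots,X_n)=\min_i\operatorname{err}(X_i)$.*

*Proof.* Let $e_i(x)=\min_k\mathbb P(X_i=x,y=k)$ and $e=\min_i\operatorname{err}(X_i)$. Every coupling has error at most $e$, so assume $e>0$. For each of the two labels $k$, give $(x_1,\dots,x_n,k)$ the mass
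$$e\prod_i\frac{e_i(x_i)}{\operatorname{err}(X_i)}.$$
The marginal mass assigned to $(X_i=x,y=k)$ is at most $e_i(x)$, so no prescribed marginal is exceeded. For label $k$, each variable has remaining mass $\mathbb P(y=k)-e$. Couple these remainders arbitrarily. Every classifier errs on mass $e$ in the first part alone. ∎

Apply the lemma to $f$ and $u$, and generate $\tilde f$ from $(y,u)$ according to the resulting coupling. This is a twin of $f$. Since $s$ is generated from $u$,
$$W(f)\ge R^*(\tilde f)\ge\operatorname{err}(\tilde f,u)=\min\{\operatorname{err}(f),\operatorname{err}(u)\}.$$

For general $f$, the claimed bound is zero if $\mathbb P(C_f)=0$. Otherwise, $f$ is a non-degenerate forecast under $\mathbb P(\cdot\mid C_f)$. Apply the preceding inequality, equation (1), and Proposition A.2 under this conditional law. Extend the resulting chain by setting $f_t=f$ outside $C_f$. It remains a chain of upgrades, since $\mathbb E[e_y\mid f_t,f_{t+1},\mathbb I_{C_f}]=f_{t+1}$.

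For any $\epsilon>0$, the chain can be chosen so that errors within $C_f$ alone give
$$R^*(f_T)\ge\min\{\operatorname{err}(f;C_f),\operatorname{err}(u;C_f)\}-\epsilon .$$
We have $\operatorname{err}(f;C_f)=\operatorname{err}(f)$, and safety gives $R(f)\ge R(f_T)\ge R^*(f_T)$. This proves the lower bound.

When $s=u$, use the better of two rules. The first always predicts the most likely label under $f$ and has risk $\operatorname{err}(f)$. The second does so outside $C_f$, and on $C_f$ predicts $\arg\max_k\mathbb P(u,y=k,C_f)$. Its risk is $\operatorname{err}(u;C_f)$. An upgrade cannot increase the first risk, by Jensen's inequality. It cannot increase the second, because a certain forecast remains certain and hence $C_{f'}\subseteq C_f$ almost surely. ∎

## F Proof of Theorem 3.6

Let member $i$ have values $v^i_j$ with probabilities $w^i_j$. Take a coupling that attains $W_n$, and let $J_i$ index member $i$'s value in it. For $\gamma>1$ close to one, non-degeneracy ensures that
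$$\hat v^i_j=\pi+\gamma(v^i_j-\pi)$$
is a probability vector.

The law assigning mass $w^i_j\hat v^i_j(k)$ to $(j,k)$ has label marginal $\pi$. It is within $O(\gamma-1)$ of the law of $(J_i,y)$ in total variation. Maximal coupling conditional on $y$ gives $\hat J_i$ such that $(\hat J_i,y)$ has this law and $\mathbb P(\hat J_i\ne J_i)=O(\gamma-1)$. Then $\hat f^i=\hat v^i_{\hat J_i}$ is a forecast. Because the loss is bounded, the team $(\hat f^1,\dots,\hat f^n)$ has Bayes risk at least $W_n-O(n(\gamma-1))$.

Place this team on the same space as the original one, conditionally independently given $y$. The kernel
$$\kappa(j\mid\hat v^i_{j'})=\gamma^{-1}\mathbb I[j=j']+(1-\gamma^{-1})w^i_j$$
shows that $\hat f^i$ strictly dominates $f^i$. By Theorem 3.1, we can upgrade $f^1$ to $\hat f^1$, then $f^2$ to $\hat f^2$, and so on. A safe procedure's risk does not increase along the way. Its original risk is therefore at least $W_n-O(n(\gamma-1))$. Let $\gamma\downarrow1$.

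For attainment, the argument of Theorem 3.3(2) shows that no member's upgrade increases $W_n$. Randomizing between the Bayes rule and the best constant action gives risk exactly $W_n$. The binary formula is Lemma E.1. ∎

## G Proof of Theorem 4.1

The joint law of $(y,h)$ is the matrix $\sum_uP(u)p_up_u^\top$. It is invertible, so the vectors $p_u$ span $\mathbb R^K$. Every pair $(y,u)$ lies in $\Omega$, and it follows that the $K^2$ functions $\chi_{k,l}$ are linearly independent. A policy $\alpha$ from human labels to predictions has loss vector
$$\ell_\alpha=1-\sum_l\chi_{\alpha(l),l}.$$
The stated condition is thus equivalent to $\ell_\alpha-\ell_{\alpha'}\in\mathcal V$ for all policies $\alpha,\alpha'$.

**(⇐)** Fix a policy $\alpha_0$. Each difference $\ell_\alpha-\ell_{\alpha_0}$ equals $a_\alpha(\psi)$ for an affine function $a_\alpha$. Hence
$$R^*(f)=\langle P,\ell_{\alpha_0}\rangle+\mathbb E\min_\alpha a_\alpha(f).$$
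The minimum is concave, so Jensen's inequality proves safety.

**(⇒)** By Theorem 3.3, safety implies $R^*=W$ on non-degenerate forecasts. In particular, non-degenerate twins have equal Bayes risks.

Each policy $\alpha$ is uniquely optimal on some nonempty relatively open set $\mathcal O_\alpha$ of positive laws on $\Omega$. To see this, let $\nu_0$ be uniform, so that $\langle\nu_0,\chi_{k,l}\rangle$ does not depend on $k$. By linear independence, choose $\xi$ with $\langle\xi,\chi_{k,l}\rangle=\mathbb I[k=\alpha(l)]$. For small $\epsilon>0$, the policy $\alpha$ is uniquely optimal at the normalization of $\nu_0+\epsilon\xi$, and hence nearby.

Fix $\alpha,\alpha'$. Since $\psi$ is not constant, we can choose $\nu\in\mathcal O_\alpha$ and $\nu'\in\mathcal O_{\alpha'}$ such that $\bar\nu,\bar\nu',\pi$ are distinct. For small $\mu>0$, the cells
$$(\mu,\nu),\qquad(\mu,\nu'),\qquad\Big(1-2\mu,\ \frac{P-\mu\nu-\mu\nu'}{1-2\mu}\Big)$$
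define a non-degenerate forecast with three distinct values.

Let $\zeta\perp\mathcal V$. For small $\epsilon>0$, replacing $(\nu,\nu')$ by $(\nu+\epsilon\zeta,\nu'-\epsilon\zeta)$ gives a non-degenerate twin. This changes $R^*$ by $\mu\epsilon\langle\zeta,\ell_\alpha-\ell_{\alpha'}\rangle$, which must be zero. Since $\zeta\perp\mathcal V$ was arbitrary, $\ell_\alpha-\ell_{\alpha'}\in\mathcal V$.

Finally, the contrasts $\chi_{k,l}-\chi_{k',l}$ span a space of dimension $K(K-1)$. Each sums to zero over $y$ for every $u$, so this space contains no nonzero constant. Hence $d+1\ge\dim\mathcal V\ge K(K-1)+1$. Taking a basis of the contrasts as the target attains this bound. ∎
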